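# When Does a Deep Filter Learn the Discretization Error?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep filters for switching diffusions are trained on samples from the Euler scheme. We ask whether the optimal filter of these samples approaches that of the diffusion as the step size vanishes. We assume smooth coefficients, Gaussian noise, a fixed horizon, a bounded continuous target, and a nondegenerate observation covariance that may depend on the state. The answer can be no. The discretization error can reveal information that real observations do not contain, and every estimator that exploits it is asymptotically suboptimal on real data. For signal noise fields that are analytic or generate a distribution of constant rank, we prove that convergence holds for all drifts, sensors, and initial laws if and only if the derivatives of these fields along one another lie pointwise in the span of their Lie algebra. When the observation covariance is constant along true paths, we identify the limit as a filter with an additional, fictitious observation. A Milstein correction without Lévy areas restores convergence with no geometric condition.**

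***Index Terms*—Deep filtering, Euler scheme, Lie brackets, state-dependent observation noise, switching diffusion.**

## I. Introduction

This article asks what a deep filter learns when its training data come from a time discretization. Qian, Yin, and Zhang [20], building on [22], simulate a switching diffusion and its observation by the Euler scheme. They then fit a network by least squares to recover the state from the simulated observations. The passage from the diffusion to the scheme rests on weak convergence [20, Prop. 1]. Conditional expectations are not continuous under weak convergence, so even perfect training might produce the wrong filter.

One feature of the model in [20] makes this a real possibility: the observation noise coefficient may depend on the hidden state and regime. With step size $\eta$, the Euler error in the state has order $\sqrt\eta$. A record of order $1/\eta$ increments determines a variance to the same order. The error is therefore just large enough to be seen. We show that geometry decides whether it can carry information about the state.

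### A. Earlier Work

When the observation noise is Gaussian and does not depend on the signal, time discretization of filters is well understood. Picard [19] obtained rates, Ogihara and Tanaka [18] found the asymptotic error distribution, and Crisan and Ortiz-Latorre [6] constructed higher order methods. Goggin [12] gave general sufficient conditions for convergence of conditional expectations. With non-Gaussian observation noise, discrete filters can outperform the filter of the weak limit [11], [15]. That mechanism is absent here, since all our noises are Gaussian.

With signal-dependent noise, quadratic variation gives an exact observation. Crisan, Kouritzin, and Xiong [5] studied the resulting continuous-time filter. Cheng [3] recently treated hidden regimes with continuous or exactly sampled data. In these works, the data come from the diffusion itself.

The closest results in spirit compare statistical experiments. Wang [23] proved that GARCH models with stochastic volatility are not asymptotically equivalent to their diffusion limits. Equivalence does hold for the discrete stochastic volatility models of [2] and for the scalar Euler schemes of [9]. To our knowledge, neither a failure of filter convergence for the Gaussian Euler scheme with nondegenerate observation noise nor a criterion for such failure has been given.

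### B. Main Results

We work on a fixed horizon, with smooth coefficients and positive definite observation covariance as specified in (A1) below. The target is a bounded continuous function of the terminal state and regime.

1) The Euler filters converge under a condition (A2) on the signal noise fields alone (Theorem 6). No ellipticity of the signal is needed. For analytic fields, or fields whose Lie algebra has constant rank, (A2) is also necessary for convergence with all drifts, sensors, and initial laws (Corollary 11).
2) The Milstein scheme without Lévy areas gives convergent filters whether or not (A2) holds (Theorem 6). This is not a consequence of a better strong order, which in general remains $1/2$ [4].
3) If the filters converge, estimators that are asymptotically optimal in simulation are asymptotically optimal on real data. If estimators asymptotically beat the true optimum in simulation, they are strictly suboptimal on real data (Theorem 5).
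4) If the observation covariance is constant along true paths, we find the limiting filter and its limiting errors in simulation and on real data (Theorem 8).

Section II formulates the problem. Section III describes the discretization error, and Section IV proves the results above. Section V gives two examples, and Section VI discusses scope. An error expansion is proved in the Appendix.

## II. Switching Diffusions and Their Simulation

Fix $T>0$. Let $\alpha(\cdot)$ be a right-continuous Markov chain on a finite set $\mathcal M$ with generator $Q$. Let $W$ and $\widetilde W$ be standard Brownian motions in $\mathbb R^r$ and $\mathbb R^{d_2}$. We assume that $(X(0),\alpha(\cdot))$, $W$, and $\widetilde W$ are independent. The state $X(t)\in\mathbb R^{d_1}$ and the observation satisfy

$$
\begin{cases}
dX=f(X,\alpha)\,dt+\sigma(X,\alpha)\,dW\\
dY=g(X,\alpha)\,dt+a^{1/2}(X,\alpha)\,d\widetilde W,\qquad Y(0)=0.
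\end{cases}\tag{1}
$$

This is the model of [20], written in terms of the observation covariance $a$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_r$, and a prime denotes transposition.

Put $\eta=T/N$, $t_n=n\eta$, and $\alpha_n=\alpha(t_n)$. Let $\sqrt\eta\,w_n$ and $\sqrt\eta\,v_n$ be the increments of $W$ and $\widetilde W$ over $[t_n,t_{n+1}]$. The *Euler scheme* starts from $(X(0),0)$ and is

$$
\begin{cases}
x_{n+1}=x_n+\eta f(x_n,\alpha_n)+\sqrt\eta\,\sigma(x_n,\alpha_n)w_n\\
y_{n+1}=y_n+\eta g(x_n,\alpha_n)+\sqrt\eta\,a^{1/2}(x_n,\alpha_n)v_n.
\end{cases}\tag{2}
$$

Write $b_{jk}=(\nabla\sigma_k)\sigma_j$ and $[u,v]=(\nabla v)u-(\nabla u)v$, with derivatives in $x$. The *corrected scheme* adds to the first line of (2) the term

$$
\frac\eta2\sum_{j,k}b_{jk}(x_n,\alpha_n)\,(w_{n,j}w_{n,k}-\delta_{jk}).\tag{3}
$$

It is the truncated Milstein scheme used, for instance, in [10].

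Let $\mathcal L(x,i)$ be the span at $x$ of the fields $\sigma_k(\cdot,i)$ and all their iterated brackets. The drift does not enter $\mathcal L$. We use two conditions.

**(A1)** The functions $f,\sigma,g,a$ are $C^\infty$ in $x$. Every derivative of $f$ and $\sigma$ of order at least one is bounded. The matrix $a(x,i)$ is positive definite for all $(x,i)$.

**(A2)** $b_{jk}(x,i)\in\mathcal L(x,i)$ for all $x,i,j,k$.

Condition (A1) is assumed throughout. Condition (A2) is assumed only where stated.

*Remark 1:* Condition (A2) holds for additive noise, for noise whose range is a fixed subspace in each regime, and whenever $\mathcal L=\mathbb R^{d_1}$. On an integral manifold of $\mathcal L$, the normal component of $b_{jk}$ is the second fundamental form evaluated at $(\sigma_j,\sigma_k)$. Thus (A2) says that these manifolds do not bend in the directions of the noise. For $r=1$, it says that the integral curves of $\sigma_1$ are straight.

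Fix a continuous $\varphi:\mathbb R^{d_1}\times\mathcal M\to[-1,1]$, and set $\Phi=\varphi(X(T),\alpha(T))$ and $\Phi_N=\varphi(x_N,\alpha_N)$. The simulated and real records are

$$
\mathbf y=(y_{n+1}-y_n)_{n<N},\qquad \mathbf Y=(Y(t_{n+1})-Y(t_n))_{n<N}.
$$

Let $\mathcal Y_T$ be the completed $\sigma$-algebra generated by $Y$ on $[0,T]$. The two filters are $\pi=\mathbb E[\Phi\mid\mathcal Y_T]$ and $\pi_N=\mathbb E[\Phi_N\mid\mathbf y]$. Their errors are

$$
R^*=\mathbb E(\Phi-\pi)^2,\qquad S_N^*=\mathbb E(\Phi_N-\pi_N)^2.
$$

An *estimator* is a measurable function $F$ of a record, with values in $[-1,1]$. Its simulated and real errors are

$$
\begin{aligned}
S_N(F)&=\mathbb E(\Phi_N-F(\mathbf y))^2=S_N^*+\mathbb E(F(\mathbf y)-\pi_N)^2,\\
R_N(F)&=\mathbb E(\Phi-F(\mathbf Y))^2=R^*+\mathbb E(F(\mathbf Y)-\pi)^2.
\end{aligned}\tag{4}
$$

A sequence $F_N$ is *well trained* if $S_N(F_N)-S_N^*\to0$. A scheme is *faithful* if $S_N^*\to R^*$ for every $\varphi$. It *leaks* if $\limsup_N S_N^*<R^*$ for some $\varphi$.

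We record how the data depend on the signal. Put $\omega=(X(0),\alpha(\cdot),W)$ and $A(t)=a(X(t),\alpha(t))$. For a sequence $z=(z_n)_{n<N}$ in $\mathbb R^{d_1}$, define

$$
\Gamma(z)=\bigotimes_{n<N}\mathrm N\big(\eta g(z_n,\alpha_n),\eta a(z_n,\alpha_n)\big),\qquad
\|z\|_N^2=\eta\sum_{n<N}|z_n|^2.
$$

In these expressions, a path is identified with its values on the grid. Given $\omega$, the law of $\mathbf y$ is $\Gamma(x)$.

For $C_1,C_2$ in a compact set of positive definite matrices, the Gaussian relative entropy formula gives

$$
\mathrm{KL}\big(\mathrm N(\eta m_1,\eta C_1)\,\|\,\mathrm N(\eta m_2,\eta C_2)\big)
\le K\big(\eta|m_1-m_2|^2+|C_1-C_2|^2\big).\tag{5}
$$

By Pinsker's inequality, sequences in the ball of radius $\varrho$ therefore satisfy

$$
\|\Gamma(z)-\Gamma(\tilde z)\|_{\rm TV}\le K_\varrho\,\eta^{-1/2}\|z-\tilde z\|_N.\tag{6}
$$

## III. Structure of the Discretization Error

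In this section we condition on $(X(0),\alpha(\cdot))$. Almost surely, $\alpha$ has finitely many jumps $\tau_1<\dots<\tau_q$ in $(0,T)$ and none at $T$. Constants may depend on the conditioned values. A random quantity is $O(\eta^\kappa)$ if each of its $L^p$ norms, $p<\infty$, has that order, uniformly in its time argument.

We abbreviate $\sigma_k(X(s),\alpha(s))$ to $\sigma_k(s)$, and likewise for other coefficients. Let $J$ be the Jacobian of the flow:

$$
dJ=\nabla f(t)J\,dt+\sum_k\nabla\sigma_k(t)J\,dW^k,\qquad J(0)=I.
$$

The processes $X$, $J$, and $J^{-1}$ have all moments and are $1/2$-Hölder in every $L^p$. The response to an impulse $v$ at time $s$, and the response to a control $h\in L^2([0,T];\mathbb R^r)$, are the paths

$$
\mathcal I[s,v](t)=1_{\{t\ge s\}}J(t)J(s)^{-1}v,\qquad
D_h=\int_0^T\mathcal I[s,\sigma(s)h(s)]\,ds.
$$

Put $c_{jk}=b_{jk}$ for the Euler scheme. For the corrected scheme, put $c_{jk}=\frac12(b_{jk}-b_{kj})=\frac12[\sigma_j,\sigma_k]$. Let $\underline s$ and $\bar s$ be $s$ rounded down and up to the grid, and let $\widehat W(s)=W(s)-W(\underline s)$. Define

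$$
B_N^{jk}(t)=\sqrt{2/\eta}\int_0^t\widehat W^j\,dW^k,\qquad
U_N(t)=-\frac{J(t)}{\sqrt2}\sum_{j,k}\int_0^tJ(s)^{-1}c_{jk}(s)\,dB_N^{jk}(s).\tag{7}
$$

Both schemes notice each switch late. This contributes

$$
\widetilde U_N=\sum_{l,k}\frac{W^k(\bar\tau_l)-W^k(\tau_l)}{\sqrt\eta}\;
\mathcal I[\tau_l,\sigma_k(\tau_l-)-\sigma_k(\tau_l)].
$$

For a partition $\{s_m\}$ of $[0,T]$ that contains the jump times and has mesh $\Delta$, let

$$
U_N^\Delta=-\frac1{\sqrt2}\sum_{m,j,k}\big(B_N^{jk}(s_{m+1})-B_N^{jk}(s_m)\big)\,\mathcal I[s_m,c_{jk}(s_m)].
$$

Finally, let $B=(B^{jk})$ be a standard Brownian motion in $\mathbb R^{r^2}$, independent of everything else. Define $U$ and $U^\Delta$ by replacing $B_N$ with $B$. Without switching, $U$ for the Euler scheme is the limiting error of Kurtz and Protter [14] and Jacod and Protter [13].

**Lemma 2:** *Let $h$ be bounded and nonrandom. Let $X^h$ and $x^h$ be the signal and either scheme, driven by $W^h=W+\sqrt\eta\int_0^\cdot h\,ds$. Then $\sup_t|X^h(t)-X(t)|$ and $\max_n|x_n^h-X(t_n)|$ are $O(\sqrt\eta)$, and*

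$$
\begin{aligned}
X^h(t)&=X(t)+\sqrt\eta\,D_h(t)+O(\eta),\\
x_n^h&=X(t_n)+\sqrt\eta\,(U_N+\widetilde U_N+D_h)(t_n)+O(\eta).
\end{aligned}\tag{8}
$$

*Moreover, uniformly in $N$ and $t$,*

$$
\mathbb E|U_N(t)-U_N^\Delta(t)|^2+\mathbb E|U(t)-U^\Delta(t)|^2\le K\Delta.\tag{9}
$$

The proof is in the Appendix.

Let $\mathcal R$ be the closure of $\{D_h:h\in L^2\}$ in $L^2([0,T];\mathbb R^{d_1})$. This random subspace consists of the errors that a shift of $W$ can imitate. The next proof adapts the quadratic variation argument behind Hörmander's theorem. A pathwise version allowing anticipating coefficients was used in [16].

**Lemma 3:** *Almost surely, $\mathcal I[s,v]\in\mathcal R$ for all $s$ and all $v\in\mathcal L(X(s),\alpha(s))+\mathcal L(X(s),\alpha(s-))$.*

*Proof:* Work on the closure of one interval on which the regime is constant, say $i$. For a smooth field $v$, put $\Lambda^v(s)=J(s)^{-1}v(X(s))$. By Itô's formula,

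$$
d\langle\Lambda^v,W^k\rangle=\Lambda^{[\sigma_k,v]}\,ds.
$$

Let $v$ range over the countable family of the $\sigma_k(\cdot,i)$ and their iterated brackets. By diagonal selection, there are deterministic partitions with vanishing mesh along which all discrete variations and covariations of these $\Lambda^v$ and the $W^k$ converge uniformly, almost surely. The sums $\sum|\Delta\Lambda^v||\Delta W^k|$ of products of increments then stay bounded. Hence, off one null set,

$$
\sum_m p(s_m)'\,\Delta_m\Lambda^v\,\Delta_mW^k\longrightarrow\int p'\Lambda^{[\sigma_k,v]}\,ds\tag{10}
$$

on every subinterval and for every continuous $p$.

Take $\psi\perp\mathcal R$, and put $p(s)=\int_s^TJ(t)'\psi(t)\,dt$. By Fubini's theorem, $\int p'J^{-1}\sigma h\,ds=0$ for all $h$. Thus $p'\Lambda^{\sigma_k}\equiv0$ for each $k$.

Suppose that $p'\Lambda^v\equiv0$. Then

$$
p(s_m)'\Delta_m\Lambda^v=-(\Delta_mp)'\Lambda^v(s_{m+1}).
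$$

Since $p$ has bounded variation and $W$ is continuous, the left side of (10) tends to zero. Therefore $p'\Lambda^{[\sigma_k,v]}\equiv0$.

By induction and the Jacobi identity, $p(s)'J(s)^{-1}$ annihilates $\mathcal L(X(s),i)$ on the whole closed interval. As $\langle\psi,\mathcal I[s,v]\rangle=p(s)'J(s)^{-1}v$, the lemma follows. ■

## IV. Asymptotic Properties of the Simulated Filters

### A. From Simulated Data to Real Data

**Lemma 4:** *For either scheme, the following hold.*

a) *If $\Xi$ is $\mathcal Y_T$-measurable and $|\Xi|\le1$, there are estimators $G_N$ such that $G_N(\mathbf y)$ and $G_N(\mathbf Y)$ both tend to $\Xi$ in $L^2$.*

b) *For Borel sets $C_N$, $P(\mathbf y\in C_N)\to0$ if and only if $P(\mathbf Y\in C_N)\to0$.*

*Proof:* Given $\omega$, the difference $y_n-Y(t_n)$ is a sum of independent Gaussian vectors. By Lemma 2, the sums of their absolute means and of their variances tend to zero in probability. Hence $\max_n|y_n-Y(t_n)|\to0$ in probability. Now $\Xi$ is an $L^2$ limit of continuous $[-1,1]$-valued functions of finitely many values of $Y$. Rounding the times to the grid and taking a diagonal sequence proves a).

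Given $\omega$, both records have product Gaussian laws. Let $\mathcal K_N$ be the sum of the two relative entropies between these laws. When $X$ and $x$ stay in the ball of radius $\varrho$, (5) gives

$$
\mathcal K_N\le K_\varrho\Big(q+\eta^{-1}\int_0^T|X(s)-x_{\lfloor s/\eta\rfloor}|^2ds\Big).
$$

By Lemma 2, $\mathcal K_N$ is tight given $(X(0),\alpha(\cdot))$, and hence is tight. The entropy inequality yields

$$
P(\mathbf Y\in C_N\mid\omega)\le\frac{\mathcal K_N+\log2}{-\log P(\mathbf y\in C_N\mid\omega)}.
$$

The same bound holds with the records interchanged. This proves b). ■

**Theorem 5:** *Assume (A1). For either scheme and each $\varphi$, the following hold.*

a) *$\limsup_NS_N^*\le R^*$.*

b) *If $S_N^*\to R^*$, then $\pi_N\to\pi$ in $L^2$, and $R_N(F_N)\to R^*$ for every well-trained sequence.*

c) *If estimators $F_N$ satisfy $\limsup_NS_N(F_N)<R^*$, then $\liminf_NR_N(F_N)>R^*$.*

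*Proof:* Take $G_N$ from Lemma 4 with $\Xi=\pi$. Since $\Phi_N\to\Phi$ in $L^2$, we have $S_N(G_N)\to R^*$. This proves a).

Under the hypothesis of b), (4) shows that $\pi_N-G_N(\mathbf y)$ and $F_N(\mathbf y)-G_N(\mathbf y)$ tend to zero in $L^2$. By Lemma 4 b) and boundedness, so does $F_N(\mathbf Y)-G_N(\mathbf Y)$. This proves b).

Suppose that $R_N(F_N)\to R^*$ along a subsequence. Then $F_N(\mathbf Y)-G_N(\mathbf Y)\to0$ along it, by (4). Lemma 4 b) transfers this to $\mathbf y$, so $S_N(F_N)\to R^*$ along the subsequence. Since $R_N\ge R^*$, c) follows. ■

Because $S_N^*=\mathbb E\Phi_N^2-\mathbb E\pi_N^2$, faithfulness is equivalent to convergence of the filters, either in distribution or in $L^2$.

### B. Convergence of the Filters

**Theorem 6:** *Under (A1), the corrected scheme is faithful. Under (A1) and (A2), the Euler scheme is faithful.*

We hide the discretization error in a small shift of $W$. Changing the Brownian motion to improve a numerical approximation is an idea found in [1], [7], [8]. The shift needed here anticipates the future. We handle this by averaging over a wide distribution of deterministic shifts, a device familiar from proofs of the Hájek–Le Cam convolution theorem.

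*Proof:* In both cases, $c_{jk}\in\mathcal L$. By Theorem 5 a), it suffices to show that $\liminf S_N(F_N)\ge R^*$ for arbitrary estimators $F_N$. In the first two steps we condition on $(X(0),\alpha(\cdot))$.

*Step 1: The error is almost a shift.* Fix an orthonormal basis $h_1,h_2,\dots$ of $L^2([0,T];\mathbb R^r)$ consisting of bounded functions. Identify $\xi\in\mathbb R^m$ with $\sum_{l\le m}\xi_lh_l$. We claim that for each $\varepsilon>0$ there are an integer $m$ and a tight sequence $\xi_N=\xi_N(W)$ in $\mathbb R^m$ such that

$$
\limsup_NP\big(\|U_N+\widetilde U_N-D_{\xi_N}\|_N>\varepsilon\big)\le\varepsilon.\tag{11}
$$

By (9), it is enough to prove this with $U_N^\Delta$ in place of $U_N$, for fixed $\Delta$. By Lemma 3,

$$
U_N^\Delta+\widetilde U_N=\sum_{l\le l_0}\zeta_{l,N}\,\mathcal I_l,
$$

where neither $l_0$ nor the paths $\mathcal I_l\in\mathcal R$ depend on $N$, and the scalars $\zeta_{l,N}$ are bounded in $L^2$.

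For $\varepsilon_1>0$, let $\xi^l$ be the first finite rational combination of the basis, in a fixed enumeration, with $\|\mathcal I_l-D_{\xi^l}\|_{L^2}<\varepsilon_1$. Choose $m$ so that all $\xi^l$ lie in $\mathbb R^m$ with probability at least $1-\varepsilon_1$. Replace them by zero on the remaining event. Each path $\mathcal I_l-D_{\xi^l}$ is piecewise continuous, so its norm $\|\cdot\|_N$ tends to its $L^2$ norm. Thus $\xi_N=\sum_l\zeta_{l,N}\xi^l$ has the required property when $\varepsilon_1$ is small.

*Step 2: Removing the error.* For $\phi\in[-1,1]$ and a probability law $\Gamma$ on records, put $\ell_N(\phi,\Gamma)=\int(\phi-F_N)^2d\Gamma$. This function is affine in $\Gamma$. It is $4$-Lipschitz in $\phi$, and $4$-Lipschitz in $\Gamma$ for the total variation distance. We prove that

$$
\mathbb E\,\ell_N(\Phi_N,\Gamma(x))-\mathbb E\,\ell_N(\Phi,\Gamma(X))\to0.\tag{12}
$$

Let $\varrho=1+\sup_t|X(t)|$. Let $\Gamma_\varrho(z)$ be $\Gamma$ evaluated after projecting each $z_n$ onto the ball of radius $\varrho$. Then $\Gamma_\varrho$ satisfies (6) for all sequences, with a finite random constant $K_\varrho$.

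For fixed $\xi$, the law of $W^\xi$ has relative entropy $\eta|\xi|^2/2$ with respect to Wiener measure. Replacing $W$ by $W^\xi$ therefore changes each expectation in (12) by $o(1)$. By Lemma 2 and (6),

$$
\begin{aligned}
\mathbb E\,\ell_N(\Phi_N,\Gamma(x))&=\mathbb E\,\ell_N\big(\Phi,\Gamma_\varrho(X+\sqrt\eta(U_N+\widetilde U_N+D_\xi))\big)+o(1),\\
\mathbb E\,\ell_N(\Phi,\Gamma(X))&=\mathbb E\,\ell_N\big(\Phi,\Gamma_\varrho(X+\sqrt\eta D_\xi)\big)+o(1).
\end{aligned}
$$

Integrate both identities against $\mu=\mathrm N(0,\kappa^2I_m)$, using dominated convergence. With

$$
\overline\Gamma[u]=\int\Gamma_\varrho\big(X+\sqrt\eta(u+D_\xi)\big)\,\mu(d\xi),
$$

the absolute value of the difference in (12) is at most

$$
4\,\mathbb E\|\overline\Gamma[U_N+\widetilde U_N]-\overline\Gamma[0]\|_{\rm TV}+o(1).
$$

For each fixed $W$, we have

$$
\begin{aligned}
\|\overline\Gamma[U_N+\widetilde U_N]-\overline\Gamma[D_{\xi_N}]\|_{\rm TV}&\le K_\varrho\|U_N+\widetilde U_N-D_{\xi_N}\|_N,\\
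\|\overline\Gamma[D_{\xi_N}]-\overline\Gamma[0]\|_{\rm TV}&\le\|\mu(\cdot-\xi_N)-\mu\|_{\rm TV}\le|\xi_N|/\kappa.
\end{aligned}
$$

The second line uses the linearity of $\xi\mapsto D_\xi$. By (11), the upper limit of the absolute difference in (12) is at most

$$
4\Big(\varepsilon+\mathbb E[1\wedge\varepsilon K_\varrho]+\sup_N\mathbb E\big[1\wedge(|\xi_N|/\kappa)\big]\Big).
$$

Letting $\kappa\to\infty$ and then $\varepsilon\to0$ proves (12). By dominated convergence, (12) also holds without conditioning.

*Step 3: Producing the record from $Y$.* The process $A$ is the right derivative of the quadratic variation of $Y$. Hence the record

$$
\hat{\mathbf y}=\Big(A(t_n)^{1/2}\int_{t_n}^{t_{n+1}}A(s)^{-1/2}\,dY(s)\Big)_{n<N}
$$

is $\mathcal Y_T$-measurable. Given $\omega$, its entries are independent Gaussian vectors with covariances exactly $\eta A(t_n)$. With $\tilde g(s)=A(s)^{-1/2}g(s)$, the relative entropy of its conditional law with respect to $\Gamma(X)$ is at most

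$$
\frac12\int_0^T|\tilde g(s)-\tilde g(\underline s)|^2ds.
$$

This tends to zero almost surely. Together with (12), it gives

$$
S_N(F_N)=\mathbb E(\Phi-F_N(\hat{\mathbf y}))^2+o(1)\ge R^*+o(1).\qquad\blacksquare
$$

### C. The Fictitious Observation

For the rest of Section IV, we consider the Euler scheme. Give the symmetric matrices the inner product $\mathrm{tr}(C_1C_2)$. Define

$$
V_N(t)=\eta^{-1/2}\big(a(x_n,\alpha_n)-I\big)\ \text{ on }[t_n,t_{n+1}),\qquad V(t)=\nabla a(t)\,U(t).
$$

The last expression is the derivative of $a$ in the direction $U(t)$. Convergence is called *stable* if it holds in distribution jointly with every measurable function of $\omega$.

**Lemma 7:** *Let $G$ be an event determined by $\omega$ on which $A\equiv I$. Suppose that $P(G)=1$, or that $\alpha$ has no jump on $G$. Then $1_G\sup_t|V_N(t)|$ is tight, and $1_GV_N\to1_GV$ stably in $L^2[0,T]$.*

*Proof:* Condition on $(X(0),\alpha(\cdot))$. Lemma 2 and Taylor's formula give the tightness. They also give $\|V_N-\nabla a\,(U_N+\widetilde U_N)\|_N\to0$ in probability on $G$.

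If there is no jump, $\widetilde U_N=0$. If $P(G)=1$, the Cameron–Martin theorem gives $a(X^h(t),\alpha(t))=I$ almost surely. By (8), $\nabla a\,D_h=0$ for each basis element $h$. Thus $\nabla a$ annihilates $\mathcal R$. By Lemma 3 and right continuity, $\nabla a\,\widetilde U_N=0$ on $[0,T)$.

The grid increments of $(W,B_N)$ are independent and identically distributed, with mean zero and covariance $\eta I$. After division by $\sqrt\eta$, their law does not depend on $N$. The central limit theorem gives convergence of the finite-dimensional distributions to those of $(W,B)$. Since the law of $W$ is fixed, the convergence of finitely many values of $B_N$ is stable. Hence the grid step functions of $\nabla a\,U_N^\Delta$ converge stably to $\nabla a\,U^\Delta$. Now let $\Delta\to0$ and use (9). ■

**Theorem 8:** *Assume (A1), and suppose that $a(X(t),\alpha(t))=I$ for all $t\le T$, almost surely. Let $\beta$ be a standard Brownian motion in the symmetric matrices, independent of $(\omega,\widetilde W,B)$. Put*

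$$
dZ=2^{-1/2}\,V(t)\,dt+d\beta,\qquad Z(0)=0,\qquad \Pi(Y,Z)=\mathbb E[\Phi\mid Y,Z],\tag{13}
$$

*where the conditioning is on the paths over $[0,T]$. For the Euler scheme, the following hold.*

a) *$\pi_N\to\Pi(Y,Z)$ in distribution, and $S_N^*\to R^*-\mathbb E(\Pi(Y,Z)-\pi)^2$.*

b) *For every well-trained sequence, $R_N(F_N)\to R^*+\mathbb E(\Pi(Y,\beta)-\pi)^2$.*

Any other constant covariance reduces to $I$ by a linear change of $Y$. The theorem says that a trained filter reads a second channel $Z$. On real data, that channel contains only noise.

*Proof:* *Step 1: The likelihood.* Write $\sqrt\eta\,u_n$ for the entries of a record. Let $\Theta_N$ be the piecewise linear path that starts at zero and has grid increments

$$
\big(\sqrt\eta\,u_n,\ \sqrt{\eta/2}\,(u_nu_n'-I)\big).
$$

It determines the record. Let $P_0$ be a measure under which the $u_n$ are independent standard Gaussian vectors, independent of $\omega$. Under $P_0$, these increments have covariance $\eta$ times the identity. By Donsker's theorem, $\Theta_N$ converges weakly to a standard Brownian motion $\Theta$.

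Write $g_n=g(x_n,\alpha_n)$ and $\mathsf V_n=V_N(t_n)$. Let $H_N=(g_n,\mathsf V_n/\sqrt2)$ on $[t_n,t_{n+1})$, and let $H=(g,V/\sqrt2)$. By Lemma 7, $(\Phi_N,H_N)\Rightarrow(\Phi,H)$ in $\mathbb R\times L^2$, and $\sup|H_N|$ is tight.

In the simulation, $u_n$ has conditional law $\mathrm N(\sqrt\eta g_n,I+\sqrt\eta\mathsf V_n)$. Let $L_N$ be the density of the simulated law with respect to $P_0$. On $\{\sup|H_N|\le K\}$, Taylor's formula gives

$$
\begin{aligned}
\log L_N={}&\int_0^T\langle H_N,d\Theta_N\rangle-\frac12\int_0^T|H_N|^2dt\\
&-\eta\sum_n\Big[g_n'\mathsf V_nu_n+\tfrac12\big(u_n'\mathsf V_n^2u_n-\mathrm{tr}\,\mathsf V_n^2\big)\Big]+\epsilon_N,
\end{aligned}
$$

where $|\epsilon_N|\le K_1\eta^{3/2}\sum_n(1+|u_n|^2)$. The first term on the second line is conditionally centered, with variance at most $K_1\eta$. Thus the second line tends to zero in probability.

For deterministic $\psi$, we have $\mathbb E_0(\int\langle\psi,d\Theta_N\rangle)^2\le\|\psi\|_{L^2}^2$. Also, $H_N$ is tight in $L^2$ and independent of $\Theta_N$. We may therefore replace $H_N$ by its averages on a fixed partition, pass to the limit, and refine the partition. Under $P_0$, this gives

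$$
(\Phi_N,H_N,\Theta_N,L_N)\Rightarrow(\Phi,H,\Theta,L),\qquad
L=\exp\Big(\int_0^T\langle H,d\Theta\rangle-\frac12\int_0^T|H|^2dt\Big),\tag{14}
$$

with $\Theta$ independent of $(\Phi,H)$. Since $\mathbb E_0L=1=\mathbb E_0L_N$, the $L_N$ are uniformly integrable. Under $L\,dP_0$, the pair $(\Phi,\Theta)$ has the law of $(\Phi,(Y,Z))$.

*Step 2: The filter.* We follow the change of measure method of Goggin [12]. Given $\varepsilon>0$, choose a bounded Lipschitz function $\tilde L$ with $\mathbb E_0|L-\tilde L(H,\Theta)|<\varepsilon$. By (14) and uniform integrability, $\mathbb E_0|L_N-\tilde L(H_N,\Theta_N)|<\varepsilon$ for large $N$.

For $\iota=0,1$, the functions $z\mapsto\mathbb E[\Phi_N^\iota\tilde L(H_N,z)]$ are uniformly Lipschitz and converge pointwise. Evaluated at $\Theta_N$, they approximate

$$
\rho_{N,\iota}=\mathbb E_0[\Phi_N^\iota L_N\mid\Theta_N]
$$

within $\varepsilon$ in $L^1$. Hence $(\rho_{N,0},\rho_{N,1})\Rightarrow(\rho_0,\rho_1)$, where $\rho_\iota=\mathbb E_0[\Phi^\iota L\mid\Theta]$. The $\rho_{N,0}$ are uniformly integrable, and $\rho_0>0$. For bounded continuous $k$, Bayes' formula gives

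$$
\mathbb Ek(\pi_N)=\mathbb E_0\big[\rho_{N,0}\,k(\rho_{N,1}/\rho_{N,0})\big]\to\mathbb Ek(\Pi(Y,Z)).
$$

Thus $S_N^*\to\mathbb E(\Phi-\Pi(Y,Z))^2$. Part a) follows by orthogonality.

*Step 3: Real data.* By (14), $(\Phi_N,\Theta_N)\Rightarrow(\Phi,(Y,Z))$ on simulated data. On real data,

$$
u_n=v_n+\eta^{-1/2}\int_{t_n}^{t_{n+1}}g(s)\,ds.
$$

Given $\omega$, the last term changes the matrix component of $\Theta_N$ by order $\sqrt\eta$, uniformly in time. So on real data, $(\Phi,\Theta_N)\Rightarrow(\Phi,(Y,\beta))$.

The laws of $(Y,Z)$ and $(Y,\beta)$ are both equivalent to Wiener measure. Approximate $\Pi$, in $L^2$ of both laws, by continuous $[-1,1]$-valued functions. Composing with $\Theta_N$ and taking a diagonal sequence gives a well-trained sequence $G_N$ with

$$
R_N(G_N)\to\mathbb E(\Phi-\Pi(Y,\beta))^2.
$$

By (4) and Lemma 4 b), every well-trained sequence has the same limiting real error. Since $\beta$ is independent of $(\Phi,Y)$, b) follows. ■

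### D. Necessity of the Geometric Condition

**Lemma 9:** *Let $G\in\mathcal Y_T$, and let $\zeta_N$ be real functions of $\mathbf y$. Suppose that*

$$
\big(1_G(\Phi-\pi),\,1_G\zeta_N\big)\Rightarrow\big(1_G(\Phi-\pi),\,1_G\zeta\big),
$$

*where $\mathbb E[1_G\zeta^2]<\infty$ and $\mathbb E[1_G(\Phi-\pi)\zeta^2]\ne0$. Then $\limsup_NS_N^*<R^*$.*

*Proof:* For large $K$, the sequence $\mathbb E[1_G(\Phi-\pi)(\zeta_N^2\wedge K)]$ has a limit $c\neq0$. By Lemma 4, choose $G_N$ approximating $\pi$ and $\tilde G_N$ approximating $1_G$. The function

$$
G_N+cK^{-2}\,\tilde G_N\cdot(\zeta_N^2\wedge K)
$$

has simulated error at most $R^*-c^2/K^2+o(1)$. Truncating it to $[-1,1]$ does not increase the error. ■

**Theorem 10:** *Let $\sigma$ satisfy (A1), and suppose that (A2) fails at $(x^0,i_0)$. Assume that, near $x^0$, either $\sigma(\cdot,i_0)$ is real analytic or $\dim\mathcal L(\cdot,i_0)$ is constant. Then, for every $Q$ and $T$, there are a drift $f$ and a scalar covariance $a$ satisfying (A1) such that the Euler scheme, with $g=0$ and initial state $(x^0,i_0)$, leaks. The target $\varphi$ can be taken to depend on $x$ only.*

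The idea is to keep the true state on a curved manifold and to pull the Euler iterates back toward it at a state-dependent rate. Their distance from the manifold then reveals that rate.

*Proof:* *Step 1: The construction.* We omit $i_0$ from the notation. Under either hypothesis, there is a local submanifold $\Sigma$ through $x^0$ whose tangent space at each of its points is $\mathcal L$. This is Nagano's theorem [17] in the analytic case and Frobenius' theorem in the other.

Write $\Sigma=\{\nu=0\}$ locally, where $\nu=(\nu_1,\nu_2,\dots)$ is a submersion. As (A2) fails, we can number its components so that $\nabla\nu_1\,b_{j_0k_0}(x^0)\neq0$ for some $j_0,k_0$. In particular, $\sigma_{j_0}(x^0)\ne0$.

Take concentric open balls $\mathcal O_1,\mathcal O_2,\mathcal O_3$ about $x^0$, with radii in the ratio $1:2:3$ and less than one. Make them so small that, on a neighborhood of $\overline{\mathcal O}_3$,

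$$
|\nu_1|<\tfrac12,\qquad \nabla\nu_1\,b_{j_0k_0}\neq0,\qquad (\nabla\nu)\sigma_k=C_k\nu.
$$

The smooth matrices $C_k$ exist by Hadamard's lemma, since $(\nabla\nu)\sigma_k$ vanishes on $\Sigma$. Let $\nabla\nu^+$ be a smooth right inverse of $\nabla\nu$.

Choose a smooth $\varphi$, with $|\varphi|\le1$, that equals on $\mathcal O_3$ a coordinate of $x-x^0$ in which $\sigma_{j_0}(x^0)$ is nonzero. Let $\chi$ be a smooth $[0,1]$-valued cutoff, equal to one on $\mathcal O_2$ and supported in $\mathcal O_3$. Let $\psi\ge0$ be smooth and bounded, with zero set $\overline{\mathcal O}_1$. For $\lambda>0$, define

$$
\theta=\frac{\sum_{j,k}(\nabla\nu_1\,b_{jk})^2}{4(2+\varphi)},\qquad
f=\chi\Big(\frac12\sum_kb_{kk}-\lambda\theta\,\nabla\nu^+\nu\Big),\qquad
a=1+\chi\nu_1+\psi.
$$

In all other regimes, put $f=0$ and $a=2$.

*Step 2: The true filter.* Until the first switch or exit from $\mathcal O_2$, the Stratonovich chain rule gives

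$$
d\nu(X)=-\lambda\theta(X)\nu(X)\,dt+\sum_kC_k(X)\nu(X)\circ dW^k.
$$

Let $d\Psi=\sum_kC_k(X)\Psi\circ dW^k$ with $\Psi(0)=I$. For any starting point in $\mathcal O_2$, up to the same time,

$$
\nu(X(t))=e^{-\lambda\int_0^t\theta(X)ds}\,\Psi(t)\,\nu(X(0)).\tag{15}
$$

Started at $x^0$, the state therefore stays on $\Sigma$ during this period. It solves $dX=\sum_k\sigma_k\circ dW^k$ there, and so does not depend on $\lambda$.

Let $G$ be the event that there is no switch and $X$ stays in $\overline{\mathcal O}_1$ up to time $T$. Before the first switch or exit from $\mathcal O_2$, we have $A=1+\psi(X)$. Just after the first switch, $A=2$. Hence $G=\{A\equiv1\}$ almost surely, and $G\in\mathcal Y_T$.

By the support theorem [21], the solution of $dX=\sum_k\chi\sigma_k\circ dW^k$ lies with positive probability in any uniform neighborhood of a solution of $\dot x=\chi\sigma h$, $x(0)=x^0$, with $h$ constant. Take $h=0$, and then take $h$ to be a small multiple of the $j_0$th unit vector. Both paths stay in $\mathcal O_1$, and they end at different values of $\varphi$. Thus $P(G)>0$, and $\Phi$ is not almost surely constant on $G$.

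On $G$ we have $Y=\widetilde W$, and $\widetilde W$ is independent of $\omega$. Consequently $\pi=\mathbb E[\Phi\mid G]$ on $G$, and

$$
c_0:=\mathbb E[1_G(\Phi-\pi)^2]>0.
$$

The variable $1_G(\Phi-\pi)$ is a function of $\omega$, has mean zero, and does not depend on $\lambda$.

*Step 3: The size of the normal error.* Differentiate (15) with respect to the starting point at $x^0$. Since $\nu(x^0)=0$, we obtain on $G$

$$
\nabla\nu(X(T))J(T)J(s)^{-1}=e^{-\lambda\int_s^T\theta(X)du}\,\Psi(T)\Psi(s)^{-1}\nabla\nu(X(s)).
$$

Also, $\nabla a=\nabla\nu_1$ along the path on $G$. Let $e_1$ be the first unit vector. On $G$, the definition of $U$ gives

$$
\lambda\,\mathbb E[V(T)^2\mid\omega]=\frac\lambda2\int_0^Te^{-2\lambda\int_s^T\theta(X)du}
\sum_{j,k}\big(e_1'\Psi(T)\Psi(s)^{-1}(\nabla\nu\,b_{jk})(X(s))\big)^2ds.
$$

As $\lambda\to\infty$, the integral concentrates at $s=T$. By the choice of $\theta$, the right side tends to $2+\Phi$. Since $\theta$ is bounded away from zero, it is dominated by $K\sup|\Psi|^2\sup|\Psi^{-1}|^2$, which is integrable on $G$. Therefore

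$$
\lambda\,\mathbb E[1_G(\Phi-\pi)V(T)^2]\to c_0.
$$

Fix $\lambda$ for which this expectation is positive. By mean square continuity of $1_GV$, there is $\delta\in(0,T)$ with

$$
\mathbb E\Big[1_G(\Phi-\pi)\Big(\int_{T-\delta}^TV\,dt\Big)^2\Big]>0.\tag{16}
$$

*Step 4: A statistic that sees it.* Let

$$
\zeta_N=\sqrt{\eta/2}\sum_{T-\delta\le t_n<T}(u_n^2-1),\qquad u_n=(y_{n+1}-y_n)/\sqrt\eta.\tag{17}
$$

Since $u_n^2=(1+\sqrt\eta V_N(t_n))v_n^2$,

$$
\zeta_N=\sqrt{\eta/2}\sum(v_n^2-1)+\frac\eta{\sqrt2}\sum V_N(t_n)+\frac\eta{\sqrt2}\sum V_N(t_n)(v_n^2-1).
$$

Given $\omega$, the last term is centered with variance at most $\eta\|V_N\|_N^2$. By Lemma 7, on $G$ the variables $\zeta_N$ converge stably to

$$
\zeta=\sqrt\delta\,\xi+2^{-1/2}\int_{T-\delta}^TV\,dt,
$$

where $\xi$ is an independent standard normal variable. The expectation $\mathbb E[1_G(\Phi-\pi)\zeta^2]$ is one half of that in (16). Lemma 9 completes the proof. ■

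**Corollary 11:** *Fix $Q$, $T$, and $\sigma$ satisfying (A1). Suppose that, in each regime, $\sigma$ is real analytic or $\mathcal L$ has constant dimension. The Euler scheme is faithful for all initial laws and all $f,g,a$ satisfying (A1) if and only if (A2) holds.*

This follows from Theorems 6 and 10.

## V. Examples

### A. Example 1: A Two-Dimensional Bilinear Model

Let $\mathcal M=\{1,2\}$, $Q=0$, and $P(\alpha=2)=p\in(0,1)$. Start from $X(0)=(1,0)'$. In regime 1, the state is at rest. In regime 2, it is Brownian motion on the unit circle:

$$
dX=-\frac12X\,dt+\begin{bmatrix}0&-1\\1&0\end{bmatrix}X\,dW.
$$

Take $g=0$, $a(x)=\exp(\gamma(|x|^2-1))$ with $\gamma>0$, and $\Phi=1_{\{\alpha=2\}}$. Then $Y=\widetilde W$ is pure noise, and $R^*=p(1-p)$.

In regime 2, $b_{11}=-x$ and $U=XB/\sqrt2$. Thus (13) becomes

$$
dZ=\gamma1_{\{\alpha=2\}}B\,dt+d\beta.
$$

In the Karhunen–Loève basis of $B$, the coordinates of $dZ$ are independent centered Gaussian variables. Their variances are $1$ in regime 1 and $1+\gamma^2\lambda_k$ in regime 2, where $\prod_k(1+\gamma^2\lambda_k)=\cosh\gamma T$.

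The Hellinger affinity of $\mathrm N(0,1)$ and $\mathrm N(0,1+u)$ is $(1+u)^{1/4}(1+u/2)^{-1/2}$. If $\mathsf f_1,\mathsf f_2$ are the two densities of $Z$, Theorem 8 gives

$$
\lim_NS_N^*=\int\frac{p(1-p)\mathsf f_1\mathsf f_2}{(1-p)\mathsf f_1+p\mathsf f_2}
\le\frac14\int\sqrt{\mathsf f_1\mathsf f_2}
=\frac{\cosh^{1/4}(\gamma T)}{4\cosh^{1/2}(\gamma T/\sqrt2)}.
$$

The bound tends to zero exponentially as $\gamma\to\infty$.

The real record has exactly the law of the simulated record in regime 1. Hence $\mathbb EF(\mathbf Y)^2\le S_N(F)/(1-p)$, and

$$
\big|\sqrt{R_N(F)}-\sqrt p\,\big|\le\sqrt{S_N(F)/(1-p)}.
$$

Take $p=1/2$, with $\gamma$ large and then $N$ large. A well-trained filter has error close to $0$ on fresh Euler samples. Its error on real data is close to $1/2$. The constant estimate $1/2$ has error $1/4$.

### B. Example 2: A Three-Dimensional Hypoelliptic Model

A leak does not require an invariant manifold. Let $Q=0$, let $\alpha$ be uniform on $\{1,2\}$, and let $X(0)=(0,0,1)'$. With $m(z)=2+\tanh z$, consider

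$$
dX_1=dW^1,\qquad dX_2=\alpha\,dW^2,\qquad dX_3=\big(m(X_1)-\alpha^2/2\big)dt-\alpha X_2\,dW^2.
$$

The Stratonovich drift is $(0,0,m(x_1))'$. Its bracket with $\sigma_1$, together with $\sigma_1$ and $\sigma_2$, spans $\mathbb R^3$ everywhere. So the parabolic Hörmander condition holds in each regime.

Put $\nu(x)=x_3+x_2^2/2$, so that $\nu(X(t))=1+\int_0^tm(X_1)\,ds$. Take $g=0$ and $a=\mathrm{diag}(m(x_1),a_2(x))$, where $a_2$ is smooth, positive, and equal to $\nu$ on $\{\nu\ge1/2\}$. Let $\Phi=\cos X_2(T)$. The observation is a function of $(W^1,\widetilde W)$, so $\pi=\mathbb E\Phi$.

The Euler scheme satisfies the exact identity

$$
\nu(x_{n+1})-\nu(x_n)=\eta\,m(x_{n,1})+\tfrac12\eta\alpha^2(w_{n,2}^2-1).
$$

With $u_n=(y_{n+1}-y_n)/\sqrt\eta$, set

$$
\zeta_N=\sqrt\eta\sum_{n<N}\Big(u_{n,2}^2-1-\eta\sum_{l<n}u_{l,1}^2\Big).
$$

With probability tending to one, all $\nu(x_n)\ge1/2$. On that event,

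$$
\zeta_N=\sqrt\eta\sum_{n<N}\Big[\nu(x_n)(v_{n,2}^2-1)+(T-t_{n+1})\Big\{\frac{\alpha^2}2(w_{n,2}^2-1)-m(x_{n,1})(v_{n,1}^2-1)\Big\}\Big].
$$

Apply the central limit theorem given $\omega$ to the terms in $v_n$, and the stable convergence of $B_N$ to the term in $w_n$. Then $\zeta_N$ converges stably to a conditionally centered Gaussian variable $\zeta$. Its conditional variance is $\alpha^4T^3/6$ plus a bounded function of $W^1$. Therefore

$$
\mathbb E[(\Phi-\pi)\zeta^2]=\frac{T^3}6\,\mathrm{Cov}\big(e^{-\alpha^2T/2},\alpha^4\big)<0.
$$

By Lemma 9, the Euler scheme leaks. Brackets with the drift therefore cannot be admitted in (A2).

## VI. Further Remarks

1) The results concern the optimum that training aims at. We do not analyze the optimizer, and we obtain no rates of convergence. The numerical examples in [20] use constant observation noise, for which the mechanism found here is absent.
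2) Our optimal estimators may use the whole record, whereas the networks in [20] use a window. In Example 1, the statistic (17) already produces a leak from any window of fixed duration. Theorem 5 c) applies to windowed estimators as well. We make no claim about windows containing a fixed number of samples as $\eta\to0$.
3) Testing on fresh Euler samples measures $S_N$, and so does not expose a leak. Adding (3) removes the leak and requires no additional random numbers.
4) Condition (A2) depends on the coordinates used for simulation. The state in Example 1 has additive noise when written as an angle, and its Euler scheme is then faithful.
5) When (A2) fails and $A(\cdot)$ is random, as in Example 2, we have not identified the limit of the Euler filters or shown that it always exists.

## Appendix

*Proof of Lemma 2:* Write $\underline x=\bar x(\underline s)$ and $\underline\alpha=\alpha(\underline s)$, where $\bar x(0)=X(0)$ and

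$$
d\bar x=f(\underline x,\underline\alpha)\,ds+\sum_k\Big[\sigma_k(\underline x,\underline\alpha)+\sum_j(b_{jk}-c_{jk})(\underline x,\underline\alpha)\big(W^{h,j}(s)-W^{h,j}(\underline s)\big)\Big]dW^{h,k}.
$$

The array $b_{jk}-c_{jk}$ is zero for the Euler scheme and is the symmetric part of $b_{jk}$ for the corrected scheme. Itô's product formula therefore gives $\bar x(t_n)=x_n^h$. The functions $f,\sigma,b_{jk}$ have linear growth. The usual moment estimates give $\bar x(s)=O(1)$ and $\bar x(s)-\underline x=O(\sqrt\eta)$.

Let $E$ be the union of the grid cells that contain a jump of $\alpha$. Its length is at most $q\eta$. We may assume that no cell contains two jumps.

Put $e=\bar x-X$. Its drift and diffusion coefficients are bounded by

$$
K|e(s)|+O(\sqrt\eta)+1_E(s)O(1).
$$

The Burkholder–Davis–Gundy, Minkowski, and Gronwall inequalities give $\sup_s|e(s)|=O(\sqrt\eta)$.

Outside $E$, we have $\underline x-X(s)=e(s)-\sigma(s)\widehat W(s)+O(\eta)$. Taylor's formula now gives

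$$
de=(\nabla f(s)e+\rho_0)\,ds+\sum_k(\nabla\sigma_k(s)e+\rho_k)\,dW^k,
$$

where

$$
\begin{aligned}
\rho_0&=\sqrt\eta\,\sigma(s)h(s)-\nabla f(s)\sigma(s)\widehat W(s)+O(\eta)+1_EO(1),\\
\rho_k&=-\sum_jc_{jk}(s)\widehat W^j(s)+\big[\sigma_k(X(s),\underline\alpha)-\sigma_k(s)\big]+O(\eta)+1_EO(\sqrt\eta).
\end{aligned}
$$

By variation of constants,

$$
J(t)^{-1}e(t)=\int_0^tJ^{-1}\Big(\rho_0-\sum_k\nabla\sigma_k\,\rho_k\Big)ds+\sum_k\int_0^tJ^{-1}\rho_k\,dW^k.\tag{18}
$$

Take $t=t_n$. All the displayed remainders contribute $O(\eta)$. The square bracket in $\rho_k$ is supported on $E$, so it contributes $O(\eta)$ to the first integral.

The other terms of the first integral, apart from the one containing $h$, have the form $\int_0^tM(s)\widehat W^j(s)\,ds$. Here $M$ is adapted, $M=O(1)$, and $M(s)-M(\underline s)=O(\sqrt\eta)$ outside $E$. Replacing $M(s)$ by $M(\underline s)$ costs $O(\eta)$. What remains is a sum of at most $N$ martingale differences of size $O(\eta^{3/2})$. It is $O(\eta)$ by Burkholder's inequality. After multiplication by $J(t)$, the first integral thus equals $\sqrt\eta D_h(t)+O(\eta)$.

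In the stochastic integral, after the same multiplication, the terms in $c_{jk}$ give exactly $\sqrt\eta\,U_N(t)$. The square bracket is supported on the intervals $[\tau_l,\bar\tau_l)$. Freezing $X$ and $J^{-1}$ at $\tau_l$ on each of them costs $O(\eta)$ and gives $\sqrt\eta\,\widetilde U_N(t)$. This proves the assertions about $x^h$.

For $X^h$, the same argument applies with $\rho_0=\sqrt\eta\,\sigma h+O(\eta)$ and $\rho_k=O(\eta)$.

For (9), note that $d\langle B_N^{jk}\rangle/ds=2(\widehat W^j)^2/\eta$ has all moments bounded uniformly in $N$. Within each partition cell, $J^{-1}c_{jk}$ differs from its value at the left endpoint by at most $K\sqrt\Delta$ in each $L^p$. Freezing the integrand in (7) therefore costs at most $K\sqrt\Delta$ in $L^4$. Extending the last integral to the end of its cell has the same cost. Multiplying by $J(t)$ and using Hölder's inequality proves the bound for $U_N$. The proof for $U$ is identical. ■
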